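# Imitation-Projected Reinforcement Learning with Few, Local and Inexact Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The PROPEL algorithm of Verma, Le, Yue and Chaudhuri learns a programmatic policy by alternating gradient steps with projections computed by imitation. Their main theorem bounds its average regret by $O(\sigma\sqrt{1/T+\epsilon}+\beta)$, where $\epsilon$ is the projection error and $\sigma,\beta$ measure gradient noise and bias. We determine the optimal rate for this problem under a weaker assumption: imitation must be accurate only for teachers within distance $r$ of the programmatic class. For a convex $G$-Lipschitz cost on a convex class of diameter $D$, our algorithm uses $N$ gradient estimates and $K\le N$ projections and returns one program with expected error

$$O\left(\frac{(G+\sigma)D}{\sqrt N}+\frac{GD}{K}+\beta D+G\epsilon\max\Big\{1,\frac Dr\Big\}\right),$$

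provided that $r\gtrsim D\log K/K$. Every term is necessary, and the condition on $r$ is necessary up to the logarithm. A second algorithm attains a linear dependence on $\epsilon$ in the original protocol, where gradients are estimated only at synthesized programs.

## 1 Introduction

Programmatic reinforcement learning looks for policies written in a small symbolic language, so that they can be read and verified [2, 3]. Such policies are hard to train by gradient methods. PROPEL [1] therefore takes a gradient step in a larger space of mixed neural and programmatic policies, and then asks a program synthesizer to imitate the result. Viewing imitation as a projection with error $\epsilon$, Verma et al. prove [1, Theorem 4.1]

$$\mathbb E\Big[\frac1T\sum_{t=1}^TJ(\pi_t)\Big]-J(\pi^*)=O\Big(\sigma\sqrt{1/T+\epsilon}+\beta\Big).\tag{1}$$

This guarantee demands a great deal of the synthesizer. Error $\alpha$ takes $\alpha^{-2}$ synthesis calls, each of accuracy $\alpha^2$. Convex optimization offers partial remedies, notably dual averaging [4] and the projection-efficient methods of Thekumparampil et al. [5]. Both take long steps out of the feasible set before projecting. The synthesizer must then find a nearly best imitation of a teacher that resembles no program.

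We ask what can be achieved when imitation is reliable only within distance $r$ of the programmatic class. We call $r$ the *reach* of the synthesizer. Our algorithm rests on three ideas. First, the part of the teacher that the synthesizer fails to imitate is stored in a bounded multiplier and reused. Second, the teacher stays close to the previous program, even when the mixed policy moves far away. Third, the lag caused by these cautious teachers is removed by a suitable weighting of the rounds.

Our contributions are the following.

- We give an algorithm whose error floor is $G\epsilon\max\{1,D/r\}$ and whose error decays as $1/K$ in the number of synthesis calls (Theorem 1). The floor does not depend on the gradient noise. The result covers every smooth, strongly convex mirror map.
- We replace $\sqrt\epsilon$ by $\epsilon$ in (1) with the protocol unchanged, and extend that bound to finite reach (Theorem 2).
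- We prove that the dependence on $\epsilon$ and $r$ is optimal for all randomized learners, apart from one logarithm in the admissible range of $r$ (Theorem 4). We also show that no constant step size removes the square root for PROPEL itself (Proposition 5).

## 2 Problem Statement

Policies are elements of a real Hilbert space $\mathcal H$, and $J(h)$ is the expected cost of running $h$ in the underlying Markov decision process. Given a programmatic class $\Pi\subset\mathcal H$, the goal is to approach $J^*=J(\pi^*)=\min_{\pi\in\Pi}J(\pi)$.

**Policy Class and Cost.** As in the analysis of [1], $\Pi$ is closed and convex with diameter at most $D$, and $J$ is convex and $G$-Lipschitz on $\mathcal H$. An initial program $\pi_0\in\Pi$ is given. The closed ball $B$ of radius $D$ around $\pi_0$ contains $\Pi$.

**Gradient Estimates.** A query at $u\in B$ returns a random vector $g$. Conditionally on the past, its mean $\bar g$ lies within distance $\beta$ of $\partial J(u)$, and $\mathbb E\|g-\bar g\|^2\le\sigma^2$.

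**Projections.** The mirror map $R$ is scaled to be $1$-strongly convex, and $\nabla R$ is $\kappa$-Lipschitz. Write

$$D_R(a,b)=R(a)-R(b)-\langle\nabla R(b),a-b\rangle,\qquad P(h)=\arg\min_{\pi\in\Pi}D_R(\pi,h).$$

The synthesizer $\mathrm{Project}$ always returns an element of $\Pi$. It has accuracy $\epsilon\ge0$ and reach $r\in(0,\infty]$ if

$$\operatorname{dist}(h,\Pi)\le r\quad\Longrightarrow\quad\|\mathrm{Project}(h)-P(h)\|\le\epsilon.\tag{2}$$

Its answers may otherwise be adversarial. The assumption in [1] is the case $r=\infty$. Throughout, we put

$$\rho=\min\{r,D\}.$$

## 3 Learning Algorithm

Let $P_B$ be the metric projection onto $B$, and let $\operatorname{clip}_a$ be the metric projection onto the ball of radius $a$ around $0$. Both are rescalings and require no synthesis.

> **Algorithm 1 (imitation projection with residual feedback).**
>
> Set $\tau=\frac{\rho}{4D}$, $\ \mu=\frac{2G}{\rho}$, $\ s=\mu\tau=\frac{G}{2D}$, $\ \lambda=\kappa s$ and $\eta_k=\frac{D}{(2G+\sigma)\sqrt{mk}}$. Initialize $u=c_0=\pi_0$ and $w_0=0$.
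>
> For $k=1,\dots,K$:
>
> 1. *Update.* Repeat $m$ times: obtain a gradient estimate $g$ at $u$, and replace $u$ by
> $$u^+=\arg\min_{x\in B}\Big\{\langle g+w_{k-1},x\rangle+\frac\lambda2\|x-c_{k-1}\|^2+\frac1{2\eta_k}\|x-u\|^2\Big\}.$$
> Let $x_k$ be the average of the $m$ points $u^+$.
> 2. *Project.* Define $y_k$, $h_k$ and $\pi_k$ by
> $$y_k=(1-\tau)\pi_{k-1}+\tau x_k,\qquad\nabla R(h_k)=\nabla R(y_k)+w_{k-1}/\mu,\qquad\pi_k=\mathrm{Project}(h_k).$$
> 3. *Correct.* With $d_k=(y_k-\pi_k)/\tau$ and $\Delta_k=\mu(\nabla R(y_k)-\nabla R(\pi_k))$, set
> $$w_k=\operatorname{clip}_G(w_{k-1}+sd_k),\qquad c_k=P_B(x_k-\Delta_k/\lambda).$$
>
> With $\ell=\lceil K/2\rceil$ and $S=K-\ell+1/\tau$, return
> $$\hat\pi=\mathrm{Project}(\bar\pi),\qquad\text{where }\ \bar\pi=\frac1S\Big(\sum_{k=\ell}^{K-1}\pi_k+\frac{\pi_K}{\tau}\Big).$$

**Update.** The mixed policy $u$ takes $m$ gradient steps between synthesis calls. The multiplier $w_{k-1}$ penalizes directions that earlier programs could not follow. Gradients are estimated at mixed policies, as in the implemented update of [1, Algorithm 2].

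**Project.** The teacher $h_k$ lies within distance $\rho$ of the previous program on every sample path. The last call turns an average of programs into a single synthesized program. No parameter depends on $\epsilon$ or $\beta$, and only the last line depends on $K$.

**Gradients at Programs Only.** The proof of (1) uses one gradient estimate per round, taken at the current program. For that protocol we give a single-loop method.

> **Algorithm 2 (damped imitation projection).**
>
> Set $V=G+\beta+\sigma$, $\ \omega=\min\{1,\frac{D}{\rho\sqrt T}\}$ and $\eta=\frac{\omega\rho}{8\kappa V}$. Initialize $h_1=\pi_0$ and $b_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Let $\pi_t=\mathrm{Project}(h_t)$, and obtain a gradient estimate $g_t$ at $\pi_t$.
> 2. Set $\tilde g_t=\operatorname{clip}_{2V}(b_t+g_t)$ and $b_{t+1}=b_t+g_t-\tilde g_t$.
> 3. Set $\nabla R(h_{t+1})=(1-\omega)\nabla R(h_t)+\omega\nabla R(\pi_t)-\eta\tilde g_t$.

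Apart from the clipping, step 3 is PROPEL when $\omega=1$ and dual averaging when $\omega=0$. The buffer $b_t$ spreads unusually large estimates over several rounds, so that they cannot push the teacher out of reach.

## 4 Theoretical Analysis

Section 4.1 gives guarantees in expectation, Section 4.2 gives a high-probability version, and Section 4.3 proves optimality. All proofs are in Appendix A.

### 4.1 Expected Error under Local, Approximate Projections

**Theorem 1 (Expected error).** *Let $m,K\ge1$ and $N=mK$. Algorithm 1 uses $N$ gradient estimates and $K+1$ projections, and*

$$\mathbb E J(\hat\pi)-J^*\le\frac{6(2G+\sigma)D}{\sqrt N}+\frac{10\kappa GD}{K}+2\beta D+25\kappa^{3/2}\frac{GD\epsilon}{\rho}+GD\,e^{-\rho K/(8D)}.\tag{3}$$

*If $r\ge8D\ln K/K$, the last term is at most $3GD/K$.*

To compare with (1), take $r\ge D$ and $m=K\approx\sqrt T$, and treat $G,D,\kappa$ as constants. The error is then $O((1+\sigma)/\sqrt T+\epsilon+\beta)$, and only about $\sqrt T$ programs are synthesized.

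The table lists what suffices for error $\alpha$ when $\beta=0$ and $G,D,\sigma,\kappa$ are constants. Every method uses $O(\alpha^{-2})$ gradient estimates.

| Method | Projections | Projection accuracy | Reach assumed |
|---|---|---|---|
| PROPEL [1] | $\alpha^{-2}$ | $\epsilon\lesssim\alpha^2$ | unlimited |
| Dual averaging [4] (see Section 5) | $\alpha^{-2}$ | $\epsilon\lesssim\alpha$ | unlimited |
| MOPES and MOLES [5], Euclidean | $\alpha^{-1}$ | exact, or Wolfe gap $\lesssim\alpha$ | unlimited |
| Theorem 1 | $\alpha^{-1}$ | $\epsilon\lesssim\alpha\min\{r,1\}$ | any $r\gtrsim\alpha\log(1/\alpha)$ |

The next result bounds the same quantity as (1), using the same feedback.

**Theorem 2 (Expected regret with gradients at programs only).** *The programs of Algorithm 2 satisfy*

$$\mathbb E\Big[\frac1T\sum_{t=1}^TJ(\pi_t)\Big]-J^*\le20\kappa^2VD\Big(\frac1{\sqrt T}+\frac{D}{\rho T}+\frac\epsilon\rho\Big)+\beta D.$$

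For $r\ge D$ and fixed $\kappa$, this is $O(VD/\sqrt T+V\epsilon+\beta D)$. The choice $\rho\asymp D/\sqrt T+\sqrt{D\epsilon}$, which is the length of one tuned PROPEL step, recovers the form of (1). The square root in (1) therefore comes from using very little of the available reach.

### 4.2 Finite-Sample Analysis

**Corollary 3 (High-probability guarantee).** *Suppose that $\|g-\bar g\|\le\sigma$ almost surely. Suppose also that each synthesis call returns an element of $\Pi$ and satisfies (2) with conditional probability at least $1-\delta/(K+1)$. Then, with probability at least $1-2\delta$, the error $J(\hat\pi)-J^*$ of Algorithm 1 is at most the right side of (3) plus $4\sigma D\sqrt{2\ln(1/\delta)/N}$.*

Assume, as in the finite-sample analysis of [1], that $M$ imitation roll-outs give $\epsilon=\tilde O(M^{-1/2})$. For $r\ge D$ and $\beta\lesssim\alpha$, error $\alpha$ then costs $\tilde O(\alpha^{-3})$ imitation roll-outs in total. The corresponding count from [1, Theorem 4.2] is $\tilde O(\alpha^{-6})$.

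### 4.3 Closing the Gap with Lower Bounds

A *learner* knows $G,D,\sigma,\beta,\epsilon,r$ and $\pi_0$, and accesses $J$ and $\Pi$ only through the two oracles. It may be randomized and may query any points in any adaptive order. It is *proper* if its output lies in $\Pi$ almost surely on every admissible instance.

**Theorem 4 (Lower bounds).** *Let $\mathcal H=\ell_2$, $R=\frac12\|\cdot\|^2$ and $\pi_0=0$. There is an absolute constant $c>0$ such that the following holds for every proper learner with at most $N\ge1$ gradient queries and $K\ge1$ projection queries.*

*(a) On some admissible instance, its expected error is at least*

$$c\min\Big\{GD,\ \frac{(G+\sigma)D}{\sqrt N}+\frac{GD}K+\beta D+\frac{GD\epsilon}{\rho}\Big\}.$$

*(b) On some instance with exact gradients and exact projections within reach, its expected error is at least*

$$c\,GD\min\Big\{\frac1{\sqrt K},\ \frac{D}{rK^2}\Big\}.$$

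Every program has error at most $GD$. Theorems 1 and 4(a) therefore determine the Euclidean minimax error up to absolute constants when $N\ge K$ and $r\gtrsim D\log K/K$. Part (b) shows that the rate $GD/K$ requires $r\gtrsim D/K$.

Returning a uniformly random iterate is proper, so Theorem 2 is optimal when $\sigma=O(G)$ and $r\ge D/\sqrt T$. Moreover, the instance behind the term $GD/\sqrt N$ has a deterministic gradient oracle. A learner that estimates gradients only at $\pi_0$ and its $K$ programs thus has error $\Omega(GD/\sqrt K)$. The rate $1/K$ requires gradients at other policies.

**Proposition 5 (The square root is tight for PROPEL).** *Let $0<\epsilon\le D$. For every $\eta>0$ there is a one-dimensional instance, with exact gradients and $r=\infty$, on which every iterate of $\pi_t=\mathrm{Project}(\pi_{t-1}-\eta\nabla J(\pi_{t-1}))$ has error at least $\frac12G\sqrt{D\epsilon}$.*

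## 5 Related Work

**Projection-Efficient Optimization.** The closest earlier work is by Thekumparampil, Jain, Netrapalli and Oh [5]. Their MOPES method achieves $O((G+\sigma)D/\sqrt N+GD/K)$ with exact Euclidean projections and unbiased gradients, so the rate $1/K$ is theirs. Their MOLES variant allows projections with Wolfe gap of order $D^2/K$. An $\epsilon$-accurate projection of $h$ has Wolfe gap at most $\epsilon(D+\operatorname{dist}(h,\Pi))$, so their analysis already points to a linear dependence on $\epsilon$ at unlimited reach. Their step size grows to order $D/G$, however, and their queries are not confined to a small neighborhood of $\Pi$. To our knowledge, the optimal trade-off with the reach is new, as is attaining it together with the rate $1/K$, biased gradients and Bregman projections.

**Inexact Projections.** In dual averaging [4], the returned projection enters the state only through the gradient. The standard proof then gives a floor of $G\epsilon$ at unlimited reach, which we regard as folklore. Rates or convergence under decaying errors are known for proximal gradient [12], primal-dual [13] and subgradient methods [14]. Inexact online mirror descent is studied in [15], and a different relaxation of the proximal oracle in [16].

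**Algorithmic Ingredients.** Algorithm 1 combines primal-dual splitting [6] with an inner loop in the style of sliding methods [5, 7]. Its correction step follows the hybrid proximal extragradient idea [8]. The interpolation defining $y_k$ comes from accelerated proximal methods [9], and a related use of it with local oracles appears in [17]. Algorithm 2 uses an interpolation between mirror descent and dual averaging [10], together with error feedback [11].

**Lower Bounds.** We claim no novelty for the terms of Theorem 4(a) that do not involve $\epsilon$. They use two-point testing, Nemirovski's function [18] and an alternating chain as in [19, 20], and we prove them for completeness. Part (b) adapts to epigraphs the use of Nemirovski's function against ball oracles [17].

**Policy Optimization without Convexity.** Sherman, Koren and Mansour [21] replace convexity of $J$ by gradient dominance and use smoothness of the value function. Their guarantees are not comparable with ours.

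## 6 Conclusion and Future Work

The optimal error floor of imitation-projected learning is of order $G\epsilon\max\{1,D/r\}$. It can be attained together with optimal numbers of gradient estimates and synthesis calls. We have not determined the minimax error for $r$ below $D\log K/K$, or the best dependence on $\kappa$. Our results also keep the convexity assumptions of [1], which many control problems violate, and we have not tested the algorithms empirically.

## Appendix A: Theoretical Analysis

### A.1 Preliminaries and Notation

We use the following standard facts from convex analysis [22]. The map $\nabla R$ is a bijection of $\mathcal H$ with a $1$-Lipschitz inverse, and

$$\tfrac12\|a-b\|^2\le D_R(a,b)\le\tfrac\kappa2\|a-b\|^2,\tag{4}$$

$$\langle\nabla R(a)-\nabla R(b),a-b\rangle\ge\max\big\{\|a-b\|^2,\ \kappa^{-1}\|\nabla R(a)-\nabla R(b)\|^2\big\}.\tag{5}$$

A point $\pi^\circ\in\Pi$ equals $P(h)$ if and only if

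$$\langle\nabla R(h)-\nabla R(\pi^\circ),p-\pi^\circ\rangle\le0\quad\text{for all }p\in\Pi.\tag{6}$$

This inequality is equivalent to $D_R(p,\pi^\circ)+D_R(\pi^\circ,h)\le D_R(p,h)$. Finally, if $0\le a_1\le\dots\le a_K$ and $0\le X_k\le X$ for all $k$, summation by parts gives

$$\sum_{k=1}^Ka_k(X_{k-1}-X_k)\le a_KX.\tag{7}$$

**Lemma A.1 (Approximate optimality of a local projection).** *Let $\epsilon\le\rho$, $p\in\Pi$ and $\|h-p\|\le\rho$. Then $\pi=\mathrm{Project}(h)$ satisfies*

$$\langle\nabla R(h)-\nabla R(\pi),p-\pi\rangle\le3\kappa^{3/2}\epsilon\rho.$$

*Proof.* Let $\pi^\circ=P(h)$. The query is within reach, so $\|\pi-\pi^\circ\|\le\epsilon$. By (4) and the equivalent form of (6), both $\|p-\pi^\circ\|$ and $\|h-\pi^\circ\|$ are at most $\sqrt\kappa\rho$. Insert $\nabla R(\pi^\circ)$ in the first argument and $\pi^\circ$ in the second, and expand. One of the four terms is nonpositive by (6). The other three are at most $\kappa^{3/2}\rho\epsilon$, $\kappa^{3/2}\rho\epsilon$ and $\kappa\epsilon^2$. ∎

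### A.2 Expected Error: Proofs of Theorem 1 and Corollary 3

Every element of $\Pi$ has error at most $GD$, so we may assume $\epsilon\le\rho$. Define

$$v_k=w_{k-1}+\Delta_k=\mu\big(\nabla R(h_k)-\nabla R(\pi_k)\big),\qquad q_k=x_k-d_k=\frac{\pi_k-(1-\tau)\pi_{k-1}}\tau.$$

Let $U_k\in[0,4D^2]$ be the value of $\|u-\pi^*\|^2$ after round $k$, with $U_0=\|\pi_0-\pi^*\|^2$. For $\|w\|\le G$, put

$$\Phi_k(w)=\frac\lambda2\|c_k-\pi^*\|^2+\frac1{2s}\|w_k-w\|^2\ \le\ \kappa GD+4GD\ \le\ 5\kappa GD.$$

For an inner step taken from $u$, write $\xi=g-\bar g$. Let $Z_k$ be the average, over the $m$ inner steps of round $k$, of

$$\frac{\eta_k}2(2G+\|\xi\|)^2-\langle\xi,u-\pi^*\rangle.$$

Then $Z_k$ does not depend on $w$, and $\mathbb EZ_k\le\eta_k(2G+\sigma)^2/2$.

**Lemma A.2 (One round).** *On every sample path, simultaneously for all $\|w\|\le G$,*

$$J(x_k)-J^*+\langle w,d_k\rangle\le\Phi_{k-1}(w)-\Phi_k(w)+\frac{U_{k-1}-U_k}{2m\eta_k}+Z_k+2\beta D+24\kappa^{3/2}\frac{GD\epsilon}\rho.$$

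*Proof.* Since $x_k=q_k+d_k$, the left side equals

$$\underbrace{J(x_k)-J^*+\langle w_{k-1},x_k-\pi^*\rangle}_{\text{update}}+\underbrace{\langle\Delta_k,x_k-\pi^*\rangle}_{\text{anchor}}+\underbrace{\langle w-v_k,d_k\rangle}_{\text{multiplier}}+\underbrace{\langle v_k,\pi^*-q_k\rangle}_{\text{projection}}.$$

*Bounding the update term.* Consider one inner step, and choose $z\in\partial J(u)$ with $\|z-\bar g\|\le\beta$. Convexity, the Lipschitz property and $\|u^+-\pi^*\|\le2D$ give

$$\begin{aligned}J(u^+)-J^*&\le\langle z,u^+-\pi^*\rangle+2G\|u^+-u\|\\&\le\langle g,u^+-\pi^*\rangle+2\beta D-\langle\xi,u-\pi^*\rangle+(2G+\|\xi\|)\|u^+-u\|.\end{aligned}$$

The optimality condition for $u^+$, tested at $\pi^*\in B$, gives

$$\begin{aligned}\langle g+w_{k-1},u^+-\pi^*\rangle\le{}&\frac\lambda2\big(\|c_{k-1}-\pi^*\|^2-\|u^+-\pi^*\|^2\big)\\&+\frac{\|u-\pi^*\|^2-\|u^+-\pi^*\|^2-\|u^+-u\|^2}{2\eta_k}.\end{aligned}$$

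Add these inequalities, and apply $at-t^2/(2\eta_k)\le\eta_ka^2/2$ with $t=\|u^+-u\|$. Average over the inner steps, using convexity of $J$ and of the squared norm. The update term is then at most

$$\frac\lambda2\big(\|c_{k-1}-\pi^*\|^2-\|x_k-\pi^*\|^2\big)+\frac{U_{k-1}-U_k}{2m\eta_k}+Z_k+2\beta D.\tag{8}$$

*Bounding the anchor term.* We have $\|c_k-\pi^*\|\le\|x_k-\Delta_k/\lambda-\pi^*\|$. Squaring gives

$$\langle\Delta_k,x_k-\pi^*\rangle\le\frac\lambda2\big(\|x_k-\pi^*\|^2-\|c_k-\pi^*\|^2\big)+\frac{\|\Delta_k\|^2}{2\lambda}.\tag{9}$$

*Bounding the multiplier term.* In the same way, $\|w_k-w\|\le\|w_{k-1}+sd_k-w\|$ gives

$$\langle w-w_{k-1},d_k\rangle\le\frac{\|w_{k-1}-w\|^2-\|w_k-w\|^2}{2s}+\frac s2\|d_k\|^2.$$

By (5), together with $s=\mu\tau$ and $\lambda=\kappa s$,

$$\langle\Delta_k,d_k\rangle\ge\max\Big\{s\|d_k\|^2,\frac{\|\Delta_k\|^2}\lambda\Big\}\ge\frac s2\|d_k\|^2+\frac{\|\Delta_k\|^2}{2\lambda}.$$

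This holds whatever program the synthesizer returns. Subtracting,

$$\langle w-v_k,d_k\rangle\le\frac{\|w_{k-1}-w\|^2-\|w_k-w\|^2}{2s}-\frac{\|\Delta_k\|^2}{2\lambda}.\tag{10}$$

*Bounding the projection term.* Let $p_k=(1-\tau)\pi_{k-1}+\tau\pi^*\in\Pi$. Then $\pi^*-q_k=(p_k-\pi_k)/\tau$, and

$$\|h_k-p_k\|\le\|h_k-y_k\|+\tau\|x_k-\pi^*\|\le G/\mu+2\tau D=\rho.$$

Lemma A.1 now yields

$$\langle v_k,\pi^*-q_k\rangle\le\frac\mu\tau\cdot3\kappa^{3/2}\epsilon\rho=24\kappa^{3/2}\frac{GD\epsilon}\rho.\tag{11}$$

Adding (8)–(11) proves the lemma. ∎

*Proof of Theorem 1.* The points $q_k$ need not lie in $\Pi$. We choose weights under which their sum has only one negative coefficient, and that coefficient is small. Let

$$a_k=(1-\tau)^{\max\{\ell-k,0\}},\qquad b=(1-\tau)^\ell/\tau.$$

In $\sum_ka_kq_k$, the coefficient of $\pi_0$ is $-b$. The coefficient of $\pi_k$ is $0$ for $1\le k<\ell$, is $1$ for $\ell\le k<K$, and is $1/\tau$ for $k=K$. Each $q_k$ is an affine combination of programs, so

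$$\sum_ka_kq_k=S\bar\pi-b\pi_0,\qquad\sum_ka_k=S-b.$$

Hence $\bar x=(b\pi_0+\sum_ka_kx_k)/S$ is a convex combination, and $\bar x-\bar\pi=\frac1S\sum_ka_kd_k$. On each sample path, choose $\|w\|\le G$ with $\langle w,\bar x-\bar\pi\rangle=G\|\bar x-\bar\pi\|$. Then

$$J(\bar\pi)-J^*\le J(\bar x)-J^*+\langle w,\bar x-\bar\pi\rangle\le\frac bSGD+\frac1S\sum_ka_k\big(J(x_k)-J^*+\langle w,d_k\rangle\big).$$

Apply Lemma A.2, and then (7) with the nondecreasing sequences $a_k$ and $a_k/\eta_k$. Since $\bar\pi\in\Pi$, the last synthesis call adds at most $G\epsilon\le GD\epsilon/\rho$ to the cost. On every sample path we obtain

$$J(\hat\pi)-J^*\le\frac bSGD+\frac1S\Big(5\kappa GD+\frac{2D^2}{m\eta_K}+\sum_ka_kZ_k\Big)+2\beta D+25\kappa^{3/2}\frac{GD\epsilon}\rho.\tag{12}$$

We have $S\ge K/2$ and $S\ge1/\tau$, so $b/S\le e^{-\tau K/2}=e^{-\rho K/(8D)}$. Also,

$$\frac{2D^2}{m\eta_K}+\sum_{k=1}^K\frac{\eta_k}2(2G+\sigma)^2\le3(2G+\sigma)D\sqrt{K/m}.$$

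Taking expectations in (12) proves (3). Finally, suppose that $r\ge8D\ln K/K$. The exponential in (3) is at most $1/K$ when $\rho=r$, and it equals $e^{-K/8}\le3/K$ when $\rho=D$. ∎

*Proof of Corollary 3.* With probability at least $1-\delta$, all synthesis calls satisfy (2), and then (12) holds. The quadratic part of $Z_k$ is at most $\eta_k(2G+\sigma)^2/2$ almost surely. The remaining part of $\frac1S\sum_ka_kZ_k$ is a sum of $N$ martingale differences, each bounded in absolute value by $2\sigma D/(mS)\le4\sigma D/N$. The Azuma–Hoeffding inequality and a union bound finish the proof. ∎

### A.3 Expected Regret: Proof of Theorem 2

If $\epsilon>\rho/(4\kappa^2)$, the stated bound exceeds $GD$. Assume therefore that $\epsilon\le\rho/(4\kappa^2)$.

Define $p(\theta)=P((\nabla R)^{-1}\theta)$ and

$$\Psi(\theta)=\max_{\pi\in\Pi}\{\langle\theta,\pi-\pi^*\rangle-R(\pi)+R(\pi^*)\}\ge0.$$

Since $R$ is $1$-strongly convex, $\nabla\Psi(\theta)=p(\theta)-\pi^*$ is $1$-Lipschitz. The map $n(\theta)=\theta-\nabla R(p(\theta))$ is therefore $2\kappa$-Lipschitz. Write

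$$\theta_t=\nabla R(h_t),\qquad p_t=p(\theta_t),\qquad n_t=n(\theta_t),\qquad e_t=\theta_t-\nabla R(\pi_t).$$

The update becomes $\theta_{t+1}=\theta_t-\omega e_t-\eta\tilde g_t$.

*Staying within reach.* We show by induction that $\|n_t\|\le\rho$, starting from $n_1=0$. If $\|n_t\|\le\rho$, then $\|h_t-p_t\|\le\rho$. Hence $\|\pi_t-p_t\|\le\epsilon$ and $\|e_t-n_t\|\le\kappa\epsilon$. By (6), $p(\theta_t-\omega n_t)=p_t$, so $n(\theta_t-\omega n_t)=(1-\omega)n_t$. It follows that

$$\|n_{t+1}\|\le(1-\omega)\rho+2\kappa(2\eta V+\omega\kappa\epsilon)\le\rho.$$

*Bounding the regret of the clipped estimates.* Let $l_t=\tilde g_t+(\omega/\eta)e_t$. Since $\omega/\eta=8\kappa V/\rho$ and $\|e_t\|\le5\rho/4$, we have $\|l_t\|\le12\kappa V$. Smoothness of $\Psi$ gives

$$\Psi(\theta_{t+1})\le\Psi(\theta_t)-\eta\langle l_t,p_t-\pi^*\rangle+\tfrac{\eta^2}2\|l_t\|^2.$$

Here $\Psi(\theta_1)=D_R(\pi^*,\pi_0)\le\kappa D^2/2$, and (6) implies $\langle e_t,p_t-\pi^*\rangle\ge-\kappa\epsilon D$. Summing over $t$,

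$$\frac1T\sum_t\langle\tilde g_t,p_t-\pi^*\rangle\le\frac{\kappa D^2}{2\eta T}+72\kappa^2\eta V^2+\frac{8\kappa^2VD\epsilon}\rho.\tag{13}$$

*Bounding the effect of the buffer.* The conditional second moment of $\|g_t\|$ is at most $V^2$, and $\|b_{t+1}\|\le(\|b_t\|+\|g_t\|-2V)_+$. Therefore

$$\mathbb E\|b_{t+1}\|^2\le\mathbb E\|b_t\|^2-2V\,\mathbb E\|b_t\|+5V^2.$$

This gives $\mathbb E\|b_{T+1}\|\le V\sqrt{5T}$ and $\sum_{t\le T}\mathbb E\|b_t\|\le\frac52VT$. Now $g_t-\tilde g_t=b_{t+1}-b_t$ and $\|p_{t+1}-p_t\|\le12\kappa\eta V$. Summation by parts yields

$$\frac1T\,\mathbb E\sum_t\langle g_t-\tilde g_t,p_t-\pi^*\rangle\le\frac{\sqrt5\,VD}{\sqrt T}+30\kappa\eta V^2.\tag{14}$$

*Combining the bounds.* By convexity and $\|\pi_t-p_t\|\le\epsilon$,

$$\mathbb EJ(\pi_t)-J^*\le\mathbb E\langle g_t,p_t-\pi^*\rangle+\beta D+G\epsilon.$$

Add (13) and (14), and substitute $\eta=\min\{\rho,D/\sqrt T\}/(8\kappa V)$. The expected average regret is at most

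$$\frac{20\kappa^2VD}{\sqrt T}+\frac{4\kappa^2VD^2}{\rho T}+\frac{9\kappa^2VD\epsilon}\rho+\beta D.\qquad∎$$

### A.4 Lower Bounds: Proofs of Theorem 4 and Proposition 5

We regard the learner as a measurable function of a random seed and past answers. We pad its queries so that both budgets are used, and treat its output as a final query. Let $e$ be the first basis vector of $\ell_2$.

**Hiding directions.** The coordinates of any vector in $\ell_2$ tend to zero. Hence, given finitely many random vectors $q$ and $\gamma,\delta>0$, all but finitely many basis vectors $v$ satisfy

$$\Pr\big[\max_q|\langle q,v\rangle|>\gamma\big]\le\delta.$$

We use this to choose distinct basis vectors $v_1,\dots,v_n\ne e$ one after another. We simulate the learner with answers that depend only on the vectors already chosen. To *hide* $v_i$ is to choose it as above, with $\delta=1/(2n)$, against all queries made so far. This choice depends on the law of those queries and not on the seed, so the final instance is deterministic.

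With probability at least $1/2$, all the hiding inequalities hold. We call this the *good event*. In each construction we check that, on the good event, the simulated answers are those of the final instance. By induction, the simulated and true runs then coincide on that event. A proper learner has nonnegative error, so its expected error is at least half of any bound that holds on the good event.

Below, $x_i$ denotes $\langle x,v_i\rangle$, and oracles are exact unless stated otherwise.

**The projection floor.** Assume $\epsilon>0$, and let $J(x)=-G\langle x,e\rangle$. When $\Pi=\{0\}$, all projections and the output are $0$. When $\Pi=[0,\min\{\epsilon,D\}]\,e$, it is still admissible to answer every projection query with $0$. The error on this second instance is $G\min\{\epsilon,D\}$.

For $r<\infty$, hide a vector $v$ against the whole run on $\Pi=\{0\}$, with $\gamma=\epsilon/4$. Set

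$$\vartheta=\tfrac12\min\{1,\epsilon/r\},\qquad u=\vartheta e+\sqrt{1-\vartheta^2}\,v,\qquad\Pi=[0,D]\,u.$$

The oracle answers $0$ whenever (2) permits it, and projects exactly otherwise. Consider a query $h$ within reach, with $|\langle h,v\rangle|\le\gamma$ and $P(h)=pu$ for some $p>0$. Then $\langle h,e\rangle\le\vartheta p+r$, so

$$p\le\langle h,u\rangle\le\vartheta(\vartheta p+r)+\epsilon/4\le p/4+3\epsilon/4.$$

Thus $p\le\epsilon$. On the good event every answer and the output are therefore $0$, and the error is $GD\vartheta$. Together, the two instances give $\Omega(\min\{GD,GD\epsilon/\rho\})$.

**Noise and bias.** Let $\Pi=[-D/2,D/2]\,e$ and $J_\pm(x)=\pm a\langle x,e\rangle$. If the two transcript laws have total variation distance at most $1/2$, the two expected errors sum to at least $aD/2$.

For $a=\min\{G,\beta\}$, the gradient oracle may return $0$ in both cases, and the laws coincide. For $\sigma>0$ and $a=\min\{G,\sigma/(2\sqrt N)\}$, add Gaussian noise of variance $\sigma^2$ along $e$. The Kullback–Leibler divergence is $2Na^2/\sigma^2\le1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$.

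**The number of gradients.** For a given $n$, put

$$\gamma=\frac{D}{24n^{3/2}},\qquad f_j(x)=\max_{i\le j}\{x_i-3(i-1)\gamma\},\qquad x^*=-\frac D{4\sqrt n}\sum_{i\le n}v_i.$$

Two properties follow directly from the definition.

- (i) If $x_j\ge-2\gamma$ and $x_i\le\gamma$ for all $i>j$, then $f_n(x)=f_j(x)$.
- (ii) If $x_n\ge-\gamma$, then $f_n(x)-f_n(x^*)\ge-3n\gamma+\frac D{4\sqrt n}=\frac D{8\sqrt n}$.

Take $n=N+1$, $J=Gf_n$ and $\Pi=\{\|x\|\le D/4\}$. The gradient oracle returns $Gv_i$ for the smallest maximizing index $i$. In the simulation, hide $v_j$ when the $j$th gradient query arrives, and answer using $f_j$. Hide $v_n$ when the output arrives. On the good event the answers are correct by (i), and the error is at least $GD/(8\sqrt{N+1})$ by (ii).

**The number of projections.** Take $n=2K+3$, $a=D/(2\sqrt n)$ and $\gamma=a/(4n)$. Define half-spaces $C_1=\{x_1\ge a\}$ and $C_i=\{x_i\ge x_{i-1}-2\gamma\}$ for $2\le i\le n$, and let

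$$A_j=\bigcap_{i\le j,\ i\text{ odd}}C_i,\qquad\Pi_j=\{\|x\|\le D/2\}\cap\bigcap_{i\le j,\ i\text{ even}}C_i.$$

The instance is $\Pi=\Pi_n$ and $J=G\operatorname{dist}(\cdot,A_n)$. The gradient oracle returns $0$ on $A_n$. Elsewhere it returns $G$ times the unit vector from the nearest point of $A_n$ to the query. The point $a\sum_iv_i$ shows that $J^*=0$.

Fix $v_1$ at the start. After $k$ projection queries have been answered, answer gradient queries using $A_{2k+1}$. When the next projection query or the output arrives, hide $v_{2k+2}$ and $v_{2k+3}$. Answer that projection query using $\Pi_{2k+2}$.

On the good event, these queries have $|q_i|\le\gamma$ for all $i>2k+1$. Projecting onto $A_{2k+1}$ or $\Pi_{2k+2}$ cannot increase the absolute value of a coordinate absent from that set's half-spaces. Otherwise, restoring that coordinate would give a closer feasible point. The projected point therefore satisfies the remaining half-spaces of the same parity, so the simulated answers are correct.

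The output $x\in\Pi$ has $x_n\le\gamma$. Let $x+z$ be its projection onto $A_n$. Adding the even constraints for $x$ and the odd constraints for $x+z$ gives

$$\gamma\ge x_n\ge a-2(n-1)\gamma-\sum_{i\le n}|z_i|.$$

Hence $\sqrt n\|z\|\ge a/2$, and the error is at least $GD/(4n)$.

Each summand in Theorem 4(a), truncated at $GD$, is now a lower bound up to an absolute constant. Choosing the worst of these instances proves part (a).

**The necessary reach.** Assume $r<\infty$, since part (b) is otherwise trivial. Take $n=K+1$, with $\gamma=D/(24n^{3/2})$ and $f_j,x^*$ as above, and let $L=\min\{1,\gamma/r\}$. Write points as $(t,x)=te+x$ with $x\perp e$, and define

$$E_j=\{(t,x):\|x\|\le D/4,\ \ Lf_j(x)\le t\le D/2\}.$$

Let $\Pi=E_n$ and $J(t,x)=Gt$. This class contains $0$, and its diameter is at most $D$ because $-D/4\le t\le D/2$. The oracle projects exactly within reach and returns $0$ otherwise. Gradients are constant and reveal nothing.

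In the simulation, hide $v_j$ when the $j$th projection query $h=(t',x')$ arrives, and answer by the same rule with $E_j$ in place of $\Pi$. Hide $v_n$ when the output arrives.

If $\operatorname{dist}(h,E_j)>r$, the answer is correct because $\Pi\subseteq E_j$. Otherwise, let $(t,x)$ be the projection of $h$ onto $E_j$. The point $(D/4,0)$ is strictly feasible, so the optimality conditions give

$$x=\frac{x'-\zeta Lv}{1+\nu}\qquad\text{for some }\zeta,\nu\ge0\text{ and }v\in\operatorname{conv}\{v_1,\dots,v_j\},$$

where $\zeta$ is the multiplier of the constraint $Lf_j(x)\le t$. If $\zeta>0$, then $t=Lf_j(x)\le D/4$. The constraint $t\le D/2$ is then inactive, so $\zeta=t-t'\le r$. In all cases $\zeta L\le\gamma$.

On the good event it follows that $x_j\ge-2\gamma$ and $x_i\le\gamma$ for $i>j$. By (i), $(t,x)\in\Pi$, so the answer is again correct. By (ii), the error of the output is at least

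$$\frac{GLD}{8\sqrt n}=\frac{GD}8\min\Big\{\frac1{\sqrt n},\ \frac D{24rn^2}\Big\}.$$

This proves part (b) and completes the proof of Theorem 4. ∎

*Proof of Proposition 5.* Let $\Pi=[0,D]$ and $\pi_0=0$.

If $\eta G\le\sqrt{D\epsilon}$, take $J(x)=-G\sqrt{\epsilon/D}\,x$. A step from $0$ has length at most $\epsilon$, so the synthesizer may return $0$ forever. The error is $G\sqrt{D\epsilon}$.

Otherwise, let $a=\frac12\min\{\eta G,D\}\ge\frac12\sqrt{D\epsilon}$, take $J(x)=G|x-a|$, and project exactly. The iterates alternate between $0$ and $2a$, and each has error $Ga$. ∎
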